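# Piecewise error bounds and the linearization of KKT systems with nonisolated solutions

Claude

*Autonomous unpublished manuscript*

**Abstract** The piecewise error bound is a standard hypothesis for fast local convergence of Newton-type methods at nonisolated solutions of complementarity systems. We ask what it says about the shape of the solution set. For the KKT system of an optimization problem with twice continuously differentiable data, we show that it holds if and only if the KKT set can be locally straightened onto the KKT set of the quadratic model. The straightening is a bi-Lipschitz change of variables and slacks that preserves active sets and has the identity as its strict derivative. Equivalently, the ordinary error bound holds and every active-set pattern of nearby KKT points also occurs in the model. No constraint qualification, second-order condition, or strict complementarity is assumed. The equivalences extend to variational problems under a semidefiniteness assumption, and to games with shared constraints if each active constraint has a positive multiplier for some player. Without these assumptions they can fail, and the solution set need not be locally contractible.

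**Keywords** Complementarity system · KKT system · Piecewise error bound · Nonisolated solution · Morse–Bott property · Generalized Nash equilibrium problem

## 1 Introduction

We study the solution set of the complementarity system

$$a(z)=0,\quad b(z)\ge 0,\quad c(z)\ge 0,\quad d(z)\ge 0,\quad c(z)^\top d(z)=0 \tag{1}$$

near a fixed solution $z^*\in\mathbb R^n$, where $a,b,c,d$ are continuously differentiable. The solution may be nonisolated, and there may be indices with $c_i(z^*)=d_i(z^*)=0$. Deciding for each such index which of the two functions has to vanish gives a smooth system of equations and inequalities, called a *branch*.

Fischer, Herrich, Izmailov, and Solodov [6] proved, for data with Lipschitz-continuous derivatives, that the LP-Newton method [4] and the constrained Levenberg–Marquardt method converge locally quadratically if every branch satisfies a local error bound. They verified this *piecewise error bound* for Karush–Kuhn–Tucker (KKT) systems with a noncritical multiplier, and for generalized Nash equilibrium problems (GNEPs) under a constant rank condition. Noncriticality forces all nearby KKT points to have the same primal part. This leaves open which optimization problems with nonisolated primal solutions satisfy the piecewise error bound.

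For smooth equations, the geometric meaning of the error bound is known. Behling and Iusem [2] showed that it makes the solution set a manifold on which the Jacobian has constant rank. For unconstrained minimization, it is equivalent to the Morse–Bott property; see Rebjock and Boumal [16] and, for analytic functions, Feehan [5]. In these cases the solution set looks like the solution set of the linearized equation. Our question is therefore:

*Does the piecewise error bound make the solution set of a complementarity system look like that of its linearization?*

The results we know for systems with inequalities do not answer this. Fischer, Izmailov, and Jelitte [7] relate constrained error bounds to a noncriticality property of tangent cones, and Jelitte [10] gives sufficient conditions for error bounds of complementarity systems. Tangent cones, however, do not determine the topology of a set. Topological descriptions are available under linear independence, nondegeneracy, or genericity assumptions [3,11].

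It turns out that the answer depends on where the system comes from. For optimization problems it is positive, and the converse holds as well (Theorem 2). The main step is to show that error bounds on the branches of such a KKT system force error bounds on all *intersections* of branches. For general variational problems and games the answer is negative.

In Sect. 2, we introduce the error bounds under consideration. We also show that the piecewise error bound is necessary for the convergence assumptions of [6] in their slack form. Section 3 characterizes the systems (1) whose solution set can be linearized. Section 4 contains the main result, on KKT systems of optimization and variational problems. Section 5 treats games.

All norms are Euclidean, $JH$ is the Jacobian of $H$, and $\mathscr B_\delta$ is the closed ball of radius $\delta$ around $0$. The symbol $o(\cdot)$ refers to the limit in which all points involved tend to the reference point. We use three classical results.

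- *Hoffman's lemma* [8]. For a polyhedral cone $K$ and a matrix $A$, there is $C>0$ with $\operatorname{dist}[v,K\cap\ker A]\le C\|Av\|$ for all $v\in K$.
- *Robinson's theorem* [17]. A continuously differentiable system of equations and inequalities satisfies the local error bound at every solution where the Mangasarian–Fromovitz constraint qualification (MFCQ) holds.
- *Kirszbraun's theorem* [12]. A Lipschitz map from a subset of a Euclidean space to a Euclidean space extends to the whole space with the same Lipschitz constant.

## 2 Faces, error bounds, and the linearized system

Let $E$ collect $a$, the functions $c_i$ with $d_i(z^*)>0$, and the functions $d_i$ with $c_i(z^*)>0$. Let $h:\mathbb R^n\to\mathbb R^s$ collect the functions $b_i$ vanishing at $z^*$, and both $c_i$ and $d_i$ whenever $c_i(z^*)=d_i(z^*)=0$. In the latter case, the two corresponding indices of $h$ are called *partners*. All other inequalities in (1) are locally irrelevant. We introduce slacks $w\in\mathbb R^s$ and set

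$$y:=(u,w),\qquad \Phi(y):=\begin{pmatrix}E(z^*+u)\\ h(z^*+u)-w\end{pmatrix},\qquad A:=J\Phi(0).$$

Then $\Phi(0)=0$, the map $\Phi$ is Lipschitz-continuous near $0$ with some constant $l$, and

$$\Phi(y)-\Phi(y')-A(y-y')=o(\|y-y'\|). \tag{2}$$

A set $\sigma\subseteq\{1,\dots,s\}$ is *admissible* if it contains no two partners. Its *face* is

$$K_\sigma:=\{(u,w)\mid w\ge0,\ w_j=0\text{ for } j\notin\sigma\}.$$

Let $V_\sigma$ be the linear span of $K_\sigma$, let $L_\sigma:=V_\sigma\cap\ker A$, and let $D$ be the union of all faces. We define

$$Z:=\{y\in D\mid\Phi(y)=0\},\qquad T:=\{y\in D\mid Ay=0\},$$

as well as $Z_\sigma:=Z\cap K_\sigma$ and $T_\sigma:=T\cap K_\sigma$. Near $0$, the set $Z$ consists of the shifted solutions of (1) together with their slacks. The cone $T$ is the solution set of the linearized system.

These sets are closed and contain $0$. Hence a point nearest to $y$ in any of them has norm at most $2\|y\|$, and tends to $0$ with $y$. We use this without further mention.

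We say that the *error bound holds on $K_\sigma$* if there is $\omega>0$ such that

$$\operatorname{dist}[y,Z_\sigma]\le\omega\|\Phi(y)\|\quad\text{for all } y\in K_\sigma\text{ near }0. \tag{3}$$

This is equivalent to the usual local error bound at $z^*$ for the system

$$E(z)=0,\qquad h_j(z)=0\ \ (j\notin\sigma),\qquad h_j(z)\ge0\ \ (j\in\sigma). \tag{4}$$

Indeed, the residual of (4) at $z^*+u$ is the minimum of $\|\Phi(u,w)\|$ over all $w$ with $(u,w)\in K_\sigma$, and $h$ is locally Lipschitz-continuous; compare [6, Proposition 8]. For maximal admissible sets $\sigma$, the systems (4) are the branches.

**Condition 1** (Error bound) There is $\omega>0$ such that $\operatorname{dist}[y,Z]\le\omega\|\Phi(y)\|$ for all $y\in D$ near $0$.

**Condition 2** (Piecewise error bound) The error bound holds on $K_\sigma$ for every maximal admissible $\sigma$.

**Condition 3** (Error bounds on all faces) The error bound holds on $K_\sigma$ for every admissible $\sigma$.

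Condition 3 implies Condition 2, which implies Condition 1. Condition 1 is the ordinary error bound for (1) in terms of the natural residual, and Condition 2 is [6, Condition 5].

We first record that Condition 2 describes the exact reach of the convergence theory in [6] for the slack reformulation [6, (28)]. With $\zeta:=(z,w^b,w^c,w^d)$, this reformulation is

$$F(\zeta):=\big(R(\zeta),\min\{w^c,w^d\}\big)=0,\qquad \zeta\in\Omega:=\{\zeta\mid w^b,w^c,w^d\ge0\}, \tag{5}$$

where $R(\zeta):=(a(z),\,b(z)-w^b,\,c(z)-w^c,\,d(z)-w^d)$. Let $\zeta^*$ correspond to $z^*$, and let $G(\zeta)$ be the Jacobian of any selection function of $F$ that is active at $\zeta$. Assumption 3 of [6] asks for $\Gamma>0$ such that every $\zeta\in\Omega$ near $\zeta^*$ admits $\zeta^+\in\Omega$ with

$$\|F(\zeta)+G(\zeta)(\zeta^+-\zeta)\|\le\Gamma\|F(\zeta)\|^2,\qquad\|\zeta^+-\zeta\|\le\Gamma\|F(\zeta)\|. \tag{6}$$

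**Proposition 1** *Let $a,b,c,d$ have locally Lipschitz-continuous derivatives. Then Assumptions 1–4 of [6] hold for (5) at $\zeta^*$ if and only if Condition 2 is satisfied.*

*Proof* Sufficiency is shown in [6, Sect. 5]. For necessity, fix a branch. It requires one slack of each pair $(w^c_i,w^d_i)$ to vanish. Let $P\subseteq\Omega$ be the polyhedron defined by this requirement. Let $P^\circ$ be its dense subset on which the other slack of each pair is positive.

At $\zeta\in P^\circ$ near $\zeta^*$, exactly one selection function is active. Suppose that $\rho:=\|F(\zeta)\|=\|R(\zeta)\|$ is positive. By (6), both $R(\zeta^+)$ and the slacks of $\zeta^+$ that are required to vanish are $O(\rho^2)$. Set these slacks to zero and add $\rho^2$ to the other slack of each pair. This gives a point of $P^\circ$ at distance $O(\rho)$ from $\zeta$ with residual $O(\rho^2)$.

Repeating the construction yields, after finitely many steps or in the limit, a zero of $R$ in $P$ at distance $O(\rho)$ from $\zeta$. By continuity, the resulting error bound extends from $P^\circ$ to $P$. It is the error bound for the chosen branch. □

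## 3 Linearization of the solution set

In this section, (1) is an arbitrary complementarity system. We give three characterizations of Condition 3 and collect them in Theorem 1.

A map $U$ defined on a set $X\ni0$ is called *negligible* if $U(0)=0$ and $U(y)-U(y')=o(\|y-y'\|)$ for $y,y'\in X$.

**Condition 4** (Linearizability) There is a negligible map $U:\mathbb R^{n+s}\to\mathbb R^{n+s}$ with Lipschitz constant at most $1/2$ such that $\chi:=\mathrm{id}+U$ has the following properties:

1. $\chi$ preserves the sign (positive, zero, or negative) of every slack coordinate.
2. For $y$ near $0$, we have $y\in Z$ if and only if $\chi(y)\in T$.

By the contraction principle, such a map $\chi$ is a homeomorphism of $\mathbb R^{n+s}$ whose inverse has Lipschitz constant at most $2$. It maps every face onto itself.

The *pattern* of $y=(u,w)\in D$ is the set $\{j\mid w_j>0\}$. Let $\mathscr T$ be the family of patterns of elements of $T$. Whether a given admissible set belongs to $\mathscr T$ can be decided by a linear program.

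**Condition 5** (No new patterns) The pattern of every $y\in Z$ near $0$ belongs to $\mathscr T$.

Let $Q_\sigma$ be the orthogonal projector onto $AV_\sigma$. By the implicit function theorem,

$$M_\sigma:=\{y\in V_\sigma\mid Q_\sigma\Phi(y)=0\}$$

is a $C^1$-manifold near $0$ with tangent space $L_\sigma$ at $0$. The last condition says that equations which are redundant in the linearization are redundant on the face itself.

**Condition 6** (Redundancy) For every $\sigma\in\mathscr T$, the map $\Phi$ vanishes on $M_\sigma\cap K_\sigma$ near $0$.

We begin with an extension lemma.

**Lemma 1** *Let $U$ be negligible on $X\subseteq\mathbb R^{n+s}$, and let $\varepsilon>0$. Then there is a negligible map $\tilde U$ on $\mathbb R^{n+s}$ with Lipschitz constant at most $\varepsilon$ that agrees with $U$ on $X$ near $0$ and vanishes at every zero of $U$.*

*Proof* For large $k$, let $m_k$ be the Lipschitz constant of $U$ on $X\cap\mathscr B_{2^{1-k}}$, so that $m_k\downarrow0$. Let $U_k$ be a Kirszbraun extension of this restriction. Put

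$$\psi_k(y):=\max\{0,\,1-|k+\log_2\|y\||\},\qquad\psi_k(0):=0.$$

The function $\psi_k$ vanishes unless $2^{-k-1}<\|y\|<2^{1-k}$, and its Lipschitz constant is at most $2^{k+1}/\ln2$. Since $\|U_k\|\le2^{1-k}m_k$ on its support, $\psi_kU_k$ has Lipschitz constant at most $7m_k$.

Set $\tilde U:=\sum_{k\ge k_0}\psi_kU_k$. At most two terms are nonzero at each point. Thus $\tilde U$ has Lipschitz constant at most $28m_{k_0}$ globally, and at most $28m_k$ on $\mathscr B_{2^{-k}}$. On $X$ we have $\tilde U=(\sum_{k\ge k_0}\psi_k)U$, and the sum equals $1$ for $0<\|y\|\le2^{-k_0}$. It remains to take $k_0$ large. □

The next proof alternates Lipschitz extension and projection, face by face. This scheme is modeled on the construction of Lipschitz vector fields on stratified sets [14,15].

**Proposition 2** *Condition 3 implies Condition 4.*

*Proof* Let $y=(u,w)\in Z$ be near $0$, and let $\sigma$ be admissible, with complement $\sigma^c$. Setting the slacks outside $\sigma$ to zero and applying (3) gives

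$$\operatorname{dist}[y,Z_\sigma]\le C\|w_{\sigma^c}\|,\qquad C:=1+\omega l. \tag{7}$$

In particular, for $y\in Z_\sigma$ and $y'\in Z_\tau$ near $0$, there is $y''\in Z_{\sigma\cap\tau}$ with

$$\|y-y''\|\le C\|w_{\sigma\setminus\tau}\|\le C\|y-y'\|.$$

Passing from $y$ to $y'$ through $y''$, we obtain a gluing property: if a map is negligible on each $Z_\sigma$, where $\sigma$ runs through a family closed under intersections, then it is negligible on the union of these sets.

*Step 1.* We construct a negligible map $U$ on a neighborhood of $0$ in $Z$ such that

$$y+U(y)\in L_\sigma\quad\text{for } y\in Z_\sigma. \tag{8}$$

We use induction on $|\sigma|$, shrinking the neighborhood finitely many times. Suppose that $U$ has been constructed on $X:=\{0\}\cup\bigcup_{\tau\subsetneq\sigma}Z_\tau$. It is negligible there by the gluing property. Let $\tilde U$ be given by Lemma 1, let $\Pi_\sigma$ be the orthogonal projector onto $L_\sigma$, and set

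$$U(y):=\Pi_\sigma\big(y+\tilde U(y)\big)-y,\qquad y\in Z_\sigma.$$

Since $L_\tau\subseteq L_\sigma$ for $\tau\subseteq\sigma$, this agrees with the previous definition on $X$ near $0$. The map $\Pi_\sigma\tilde U$ is negligible. Moreover, $A$ is injective on the orthogonal complement of $L_\sigma$ in $V_\sigma$. Hence, for $y,y'\in Z_\sigma$, (2) gives

$$\|(I-\Pi_\sigma)(y-y')\|\le C'\|A(y-y')\|=o(\|y-y'\|).$$

So $U$ is negligible on $Z_\sigma$. At the end of the induction, the gluing property makes $U$ negligible on $Z$.

*Step 2.* We extend $U$ so that signs are preserved. Let $U_j$ be the component of $U$ belonging to the slack $w_j$. By (8), it vanishes at the points of $Z$ with $w_j=0$. If $y\in Z$ has pattern $\sigma$, then (7) applied to $\sigma\setminus\{j\}$ provides such a point within distance $Cw_j$ of $y$. Thus $U_j(y)=o(w_j)$. Consequently, $U_j$ remains negligible when it is extended by zero to the hyperplane $\{w_j=0\}$.

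Now apply Lemma 1 to every component. We obtain a negligible map $U$ on $\mathbb R^{n+s}$, with Lipschitz constant at most $1/2$, such that each $U_j$ vanishes on $\{w_j=0\}$. Then $|U_j(y)|\le|w_j|/2$ for all $y$, so $\chi:=\mathrm{id}+U$ preserves signs. Together with (8), this shows that $\chi(y)\in T$ for $y\in Z$ near $0$.

*Step 3.* For $\bar y\in Z$ near $0$ we have $\Phi(\bar y)=A\chi(\bar y)=0$. Therefore

$$\Phi(y)-A\chi(y)=\big[\Phi(y)-\Phi(\bar y)-A(y-\bar y)\big]-A\big(U(y)-U(\bar y)\big)=o(\|y-\bar y\|). \tag{9}$$

Suppose that $y$ is near $0$ and $\chi(y)\in T_\sigma$. Then $y\in K_\sigma$. Choose $\bar y$ nearest to $y$ in $Z_\sigma$. By (3) and (9), $\|y-\bar y\|=o(\|y-\bar y\|)$. Hence $y=\bar y\in Z$. □

**Proposition 3** *Condition 4 implies Conditions 3 and 5.*

*Proof* Condition 5 holds because $\chi$ preserves patterns. Next, the derivation of (9) uses only Condition 4. For $y\in K_\sigma$ near $0$, put $\Delta:=\operatorname{dist}[y,Z_\sigma]$. Hoffman's lemma and (9) give

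$$\Delta\le2\operatorname{dist}[\chi(y),T_\sigma]\le C\|A\chi(y)\|\le C\|\Phi(y)\|+o(\Delta),$$

which proves (3). □

The following proof uses the slope argument familiar from the theory of metric regularity [9].

**Proposition 4** *Conditions 1 and 5 together imply Condition 3.*

*Proof* We may assume $s\ge1$. For each $\tau\in\mathscr T$, fix $v^\tau\in T$ with pattern $\tau$ whose positive slacks are at least $1$. Put $M:=1+\max_\tau\|v^\tau\|$. Fix an admissible $\sigma$ and let $p(y):=\sum_{j\notin\sigma}w_j$. This function has Lipschitz constant at most $\sqrt s$ and is nonnegative on $D$.

Given $y\in Z$ near $0$, let $\bar y$ minimize $p(\cdot)+\|\cdot-y\|/(4M)$ over $Z$. Comparison with $y$ gives $\|\bar y-y\|\le4Mp(y)$, so $\bar y$ is also near $0$. By Condition 5, its pattern $\tau$ belongs to $\mathscr T$.

Suppose that $p(\bar y)>0$, that is, $\tau\not\subseteq\sigma$. For small $t>0$, the point $y_t:=\bar y-tv^\tau$ lies in $K_\tau$ and satisfies $p(y_t)\le p(\bar y)-t$. Since $Av^\tau=0$, (2) and Condition 1 yield $y'\in Z$ with $\|y'-y_t\|\le t/(2\sqrt s)$, provided $y$ is close enough to $0$. Then

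$$p(y')\le p(\bar y)-t/2,\qquad\|y'-\bar y\|\le Mt,$$

contradicting the minimality of $\bar y$. Hence $\bar y\in Z_\sigma$, and $\operatorname{dist}[y,Z_\sigma]\le4Mp(y)$ for all $y\in Z$ near $0$.

Finally, let $y\in K_\sigma$ be near $0$, and let $\hat y$ be nearest to $y$ in $Z$. Then $p(\hat y)\le\sqrt s\,\|\hat y-y\|$. It follows that $\operatorname{dist}[y,Z_\sigma]\le(1+4M\sqrt s)\,\omega\|\Phi(y)\|$. □

The next statement is a facewise counterpart of the result in [2]. The last part of its proof is a facial reduction, as in the constant rank of the subspace component condition [1].

**Proposition 5** *Conditions 3 and 6 are equivalent.*

*Proof* Assume Condition 3. Let $y\in M_\sigma\cap K_\sigma$ be near $0$, and let $\bar y$ be nearest to $y$ in $Z_\sigma$. Then

$$\Phi(y)=(I-Q_\sigma)\big(\Phi(y)-\Phi(\bar y)-A(y-\bar y)\big)=o(\|y-\bar y\|),$$

and (3) forces $y=\bar y$. This is Condition 6.

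Now assume Condition 6, and first let $\sigma\in\mathscr T$. Regard $Q_\sigma\Phi$ as a map from $V_\sigma$ to $AV_\sigma$. The system $Q_\sigma\Phi(y)=0$, $w_\sigma\ge0$ satisfies MFCQ at $0$: the derivative of the equation is onto, and its kernel contains a vector with pattern $\sigma$. Its solution set agrees with $Z_\sigma$ near $0$. Robinson's theorem gives (3).

Let $\sigma$ be any admissible set. The convex cone $T_\sigma$ has an element $v^\tau$ whose pattern $\tau\in\mathscr T$ contains the patterns of all its elements. Let $K$ be the cone of vectors in $V_\sigma$ whose slacks with indices in $\sigma\setminus\tau$ are nonnegative. If $v\in K\cap\ker A$, then $v+tv^\tau\in T_\sigma$ for large $t$, so these slacks of $v$ vanish.

Take $y=(u,w)\in K_\sigma$ near $0$, let $\bar y$ be nearest to $y$ in $Z_\tau$, and put $\Delta:=\|y-\bar y\|$. Hoffman's lemma applied to $y-\bar y\in K$ gives

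$$\|w_{\sigma\setminus\tau}\|\le C\|A(y-\bar y)\|\le C\|\Phi(y)\|+o(\Delta).$$

The error bound on $K_\tau$, already proved, gives $\Delta\le\omega\|\Phi(y)\|+(1+\omega l)\|w_{\sigma\setminus\tau}\|$. Thus $\Delta=O(\|\Phi(y)\|)$. Since $Z_\tau\subseteq Z_\sigma$, this proves (3). □

We can now state the main result of this section.

**Theorem 1** *For system (1) with continuously differentiable data, the following assertions are equivalent.*

(a) *The error bound holds on all faces (Condition 3).*

(b) *The solution set is linearizable (Condition 4).*

(c) *The ordinary error bound holds and there are no new patterns (Conditions 1 and 5).*

(d) *Condition 6 holds.*

*If the data are analytic, these assertions are also equivalent to the following one.*

(e) *For each $\sigma\in\mathscr T$, the set $\{y\in V_\sigma\mid\Phi(y)=0\}$ is, near $0$, a submanifold of dimension $\dim L_\sigma$.*

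*Proof* Propositions 2–5 give the equivalence of (a)–(d). Assertion (e) says that $\Phi$ vanishes on $M_\sigma$ near $0$, so it implies (d). Conversely, for $\sigma\in\mathscr T$, the tangent space of $M_\sigma$ at $0$ contains a vector with pattern $\sigma$. Hence $M_\sigma\cap K_\sigma$ contains nonempty open subsets of $M_\sigma$ arbitrarily close to $0$. For analytic data, (d) and the identity theorem imply (e). □

Under these conditions, $0$ has arbitrarily small contractible neighborhoods in $Z$, because $T$ is a cone. The patterns that occur arbitrarily close to $0$ are exactly those in $\mathscr T$. Near $0$, the solutions with pattern $\sigma\in\mathscr T$ form an open subset of $M_\sigma$, hence a manifold of dimension $\dim L_\sigma$.

## 4 KKT systems arising from optimization and variational problems

Let $\Theta$ be continuously differentiable and $g$ twice continuously differentiable. We consider the system

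$$\Psi(x,\lambda):=\Theta(x)+Jg(x)^\top\lambda=0,\quad\lambda\ge0,\quad g(x)\le0,\quad\lambda^\top g(x)=0 \tag{10}$$

at a solution $z^*=(x^*,\lambda^*)$. Let $\mathscr A_+$ consist of the indices with $\lambda_i^*>0$, let $\mathscr N$ consist of those with $g_i(x^*)<0$, and let $\mathscr A_0$ contain the rest. Equality constraints can be added and are treated like the constraints in $\mathscr A_+$. In the notation of Sect. 2,

$$E=(\Psi,\,-g_{\mathscr A_+},\,\lambda_{\mathscr N}),\qquad h=(-g_{\mathscr A_0},\,\lambda_{\mathscr A_0}).$$

Put $H:=J_x\Psi(z^*)$. Up to slacks, $T$ is the set of pairs $(\xi,\eta)$ with

$$\begin{gathered}H\xi+Jg(x^*)^\top\eta=0,\qquad Jg_{\mathscr A_+}(x^*)\xi=0,\qquad\eta_{\mathscr N}=0,\\ \eta_i\ge0,\quad Jg_i(x^*)\xi\le0,\quad\eta_iJg_i(x^*)\xi=0\qquad(i\in\mathscr A_0).\end{gathered} \tag{11}$$

We treat two cases.

**(O)** $\Theta=\nabla f$ for a twice continuously differentiable function $f$.

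**(M)** $\xi^\top H\xi\ge0$ whenever $Jg_{\mathscr A_+}(x^*)\xi=0$.

In case (O), system (10) is the KKT system for minimizing $f$ subject to $g\le0$. Then (11) is the KKT system of the quadratic model

$$\min_\xi\ \tfrac12\xi^\top H\xi\quad\text{s.t.}\quad Jg_{\mathscr A_+}(x^*)\xi=0,\quad Jg_{\mathscr A_0}(x^*)\xi\le0.$$

The matrix $H$ may be indefinite in this case.

For $y,y'\in Z$ near $0$, let $z=(x,\lambda)$ and $z'=(x',\lambda')$ be the corresponding solutions of (10), and define

$$\pi(y,y'):=-\lambda^\top g(x')\ge0.$$

Only indices in $\mathscr A_0$ contribute to this sum. In particular, $\pi(y,y')=0$ whenever $y$ and $y'$ lie in a common face.

**Lemma 2** *Let Condition 2 hold, together with (O) or (M). If $y,y'\in Z$ satisfy $\pi(y,y')=0$, then $\pi(y',y)=o(\|y-y'\|^2)$.*

*Proof* Assume (O), and let $\mathscr L(y):=f(x)+\lambda^\top g(x)$. At a solution, the gradient of the Lagrangian with respect to $(x,\lambda)$ is $(0,g(x))$. The Lagrangian is twice continuously differentiable, so the trapezoidal rule gives

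$$\begin{aligned}\mathscr L(y')-\mathscr L(y)&=\tfrac12\big(g(x)+g(x')\big)^\top(\lambda'-\lambda)+o(\|y-y'\|^2)\\&=\tfrac12\big(\pi(y,y')-\pi(y',y)\big)+o(\|y-y'\|^2).\end{aligned} \tag{12}$$

It therefore suffices to show that $\mathscr L$ is constant on $Z$ near $0$.

Fix a maximal admissible $\sigma$, and let $y,y'\in Z_\sigma\cap\mathscr B_\delta$ with $\delta$ small. By (12),

$$|\mathscr L(y')-\mathscr L(y)|\le\|y-y'\|^2.$$

The midpoint of $y$ and $y'$ lies in $K_\sigma$ and has residual $o(\|y-y'\|)$ by (2). By Condition 2, some point of $Z_\sigma$ lies within $0.1\|y-y'\|$ of this midpoint. Its distance to each of $y$ and $y'$ is at most $0.6\|y-y'\|$.

Start with $0$ and a point $y\in Z_\sigma\cap\mathscr B_{\delta/2}$, and insert such points repeatedly. After $k$ rounds we have a chain in $Z_\sigma$ from $0$ to $y$ with $2^k$ links, each of length at most $0.6^k\|y\|$. The construction stays in $\mathscr B_\delta$, since all its points have norm at most $(1+0.1\sum_{i\ge0}0.6^i)\|y\|=1.25\|y\|$. Hence

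$$|\mathscr L(y)-\mathscr L(0)|\le(2\cdot0.36)^k\|y\|^2\to0\quad\text{as }k\to\infty.$$

Thus $\mathscr L=\mathscr L(0)$ on every branch near $0$, as required.

Now assume (M), and put $(\xi,\eta):=z'-z$. By (2), both $H\xi+Jg(x^*)^\top\eta$ and $Jg_{\mathscr A_+}(x^*)\xi$ are $o(\|y-y'\|)$. The second relation places $\xi$ within $o(\|y-y'\|)$ of the subspace in (M), so $\xi^\top H\xi\ge-o(\|y-y'\|^2)$. Therefore

$$\begin{aligned}0\le\pi(y,y')+\pi(y',y)&=\eta^\top\big(g(x')-g(x)\big)\\&=-\xi^\top H\xi+o(\|y-y'\|^2)\le o(\|y-y'\|^2).\end{aligned}$$

This completes the proof. □

Lemma 2 lets us pass from two adjacent faces to their intersection.

**Proposition 6** *For system (10) with (O) or (M), Condition 2 implies Condition 3.*

*Proof* We prove (3) by downward induction on $|\sigma|$. For maximal $\sigma$, it is Condition 2. Otherwise, $\sigma$ contains neither index of some pair of partners $j',j''$, where $h_{j'}=-g_i$ and $h_{j''}=\lambda_i$. The sets $\sigma':=\sigma\cup\{j'\}$ and $\sigma'':=\sigma\cup\{j''\}$ are admissible. By induction, the error bound holds on both of their faces, with a common constant $\omega$.

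Let $y\in K_\sigma$ be near $0$, and put $\rho:=\|\Phi(y)\|$. There are $y'\in Z_{\sigma'}$ and $y''\in Z_{\sigma''}$ within distance $\omega\rho$ of $y$. For every index in $\mathscr A_0\setminus\{i\}$, either the multiplier vanishes at both points or the constraint is active at both. Consequently,

$$\pi(y',y'')=0,\qquad\pi(y'',y')=w'_{j'}\,w''_{j''}.$$

Since $\|y'-y''\|\le2\omega\rho$, Lemma 2 gives $w'_{j'}w''_{j''}=o(\rho^2)$. Hence

$$\min\{w'_{j'},w''_{j''}\}=o(\rho).$$

Take the point among $y',y''$ at which this minimum is attained, and set the slack in question to zero. The result $y^+$ is the projection of that point onto $K_\sigma$. Thus there is $\delta>0$ such that, for all $y\in K_\sigma\cap\mathscr B_\delta$,

$$y^+\in K_\sigma,\qquad\|y^+-y\|\le\omega\rho,\qquad\|\Phi(y^+)\|\le l\min\{w'_{j'},w''_{j''}\}\le\rho/2.$$

If $\|y\|+2\omega\rho\le\delta$, this step can be repeated indefinitely. The iterates converge to a point of $Z_\sigma$ within distance $2\omega\rho$ of $y$, which proves (3). □

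Theorem 1 and Propositions 1 and 6 together yield our main result.

**Theorem 2** *Let $z^*$ solve (10), where $\Theta$ is continuously differentiable and $g$ is twice continuously differentiable. Assume (O) or (M). Then the following assertions are equivalent.*

(i) *The piecewise error bound holds at $z^*$.*

(ii) *The error bound holds on every intersection of branches.*

(iii) *Near $z^*$, the KKT set is mapped onto the solution set of (11) by a bi-Lipschitz change of variables and slacks as in Condition 4.*

(iv) *The ordinary error bound holds at $z^*$, and every pattern of a KKT point near $z^*$ is the pattern of a solution of (11).*

(v) *Condition 6 holds.*

*For analytic data, they are also equivalent to assertion (e) of Theorem 1. If $J\Theta$ and the second derivatives of $g$ are locally Lipschitz-continuous, they are equivalent to Assumptions 1–4 of [6] for reformulation (5).*

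Noncriticality is the special case in which $\xi=0$ for all solutions of (11). For $\sigma\in\mathscr T$, the space $L_\sigma$ is spanned by $T_\sigma$, so it then consists of vectors with $\xi=0$. On such vectors $\Phi$ coincides with $A$, because $\Psi$ is affine in $\lambda$. Hence $M_\sigma=L_\sigma$ near $0$, and Condition 6 holds. In this way Theorem 1 recovers the fact, proved in [6, Sect. 6], that noncriticality implies the piecewise error bound.

Three examples show the limits of Theorem 2. First, the ordinary error bound alone is not enough.

*Example 1* Minimize $\frac12r^2$, where $r:=x_1+x_2-t^2$, over $(t,x_1,x_2)$ subject to $x_1,x_2\ge0$. Take $z^*=0$. Here $\Psi=(-2tr,\ r-\lambda_1,\ r-\lambda_2)$, and we may identify $x$ and $\lambda$ with their slacks.

Let $x,\lambda\ge0$ be complementary, and put $\rho:=\max_i|r-\lambda_i|$. Then $r\ge-\rho$. If $r>\rho$, both multipliers are positive, so $x=0$ and $r\le0$, a contradiction. Hence $|r|\le\rho$ and $\lambda_i\le2\rho$. We reach a solution by setting $\lambda=0$ and moving $x$ by at most $\rho$ within the orthant so that $r=0$. Thus Condition 1 holds.

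The KKT set $\{x\ge0,\ x_1+x_2=t^2,\ \lambda=0\}$ is two-dimensional, whereas $T$ is the $t$-axis. These sets are not locally homeomorphic. □

Second, $\chi$ cannot in general be chosen differentiable near $0$.

*Example 2* Take $f=0$, $z^*=0$, and

$$-g(t,x_1,x_2)=\big(x_1,\ x_2,\ x_1+x_2,\ x_1+(2+t)x_2\big).$$

Two components of $-\Psi$ are $\lambda_1+\lambda_3+\lambda_4$ and $\lambda_2+\lambda_3+(2+t)\lambda_4$. Hence $\lambda=O(\|\Phi(y)\|)$ on $D$ near $0$. Setting $\lambda=0$ and replacing $x_1,x_2$ by the first two slacks gives a solution at distance $O(\|\Phi(y)\|)$. In both $Z$ and $T$, the pattern is determined in the same way by which of $x_1,x_2$ are positive. So assertion (iv) of Theorem 2 holds.

Suppose that $\chi$ is differentiable at a solution with $x=0$ and small $t\ne0$. The $j$-th slack component of $\chi$ vanishes on $\{w_j=0\}$. Its derivative at this solution is therefore $\alpha_j$ times the coordinate $w_j$, with $\alpha_j\ge1/2$. On $T$, the slacks of $-g$ satisfy $w_3=w_1+w_2$ and $w_4=w_1+2w_2$. Differentiating along the rays of $Z$ with $t$ fixed, we obtain, for all $x\ge0$,

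$$\alpha_3(x_1+x_2)=\alpha_1x_1+\alpha_2x_2,\qquad\alpha_4\big(x_1+(2+t)x_2\big)=\alpha_1x_1+2\alpha_2x_2.$$

Thus all $\alpha_j$ are equal and $t=0$, a contradiction. □

Third, without (O) and (M), two branches can be glued along any closed set.

*Example 3* Let $S\subseteq\mathbb R^p$ be closed with $0\in S$, and let $\varphi\ge0$ be a $C^\infty$-function with zero set $S$. For $(t,x)\in\mathbb R^p\times\mathbb R$, put $\Theta(t,x):=(0,\varphi(t)-x)$ and $g(t,x):=-x$. System (10) becomes

$$x+\lambda=\varphi(t),\qquad x\ge0,\quad\lambda\ge0,\quad x\lambda=0.$$

On either branch, we reach a solution by replacing the variable that may be positive by $\varphi(t)$. Hence the piecewise error bound holds at $z^*=0$. The set $T$ is a single copy of $\mathbb R^p$, whereas $Z$ consists of two copies of $\mathbb R^p$ glued along $S$. Linearizability already fails for $\varphi(t)=t^2$.

Now let $p=1$ and $S=\{0\}\cup\{1/k\mid k\ge1\}$. The map $(t,x,\lambda)\mapsto(t,x-\lambda)$ identifies the solution set with the union of the graphs of $\varphi$ and $-\varphi$. Between consecutive zeros of $\varphi$, these graphs form a loop around a point of the plane that does not belong to their union. Thus every neighborhood of $0$ contains a loop that cannot be contracted in $Z$.

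Note that $H=\operatorname{diag}(0,-1)$ is symmetric. So (O) cannot be replaced by symmetry of the Jacobian at $z^*$ alone. □

## 5 KKT systems of games with shared constraints

Suppose that player $\nu\in\{1,\dots,N\}$ minimizes $\theta_\nu(x)$ with respect to $x^\nu$, subject to shared constraints $g(x)\le0$. All functions are twice continuously differentiable. The KKT system of this GNEP is

$$\nabla_{x^\nu}\theta_\nu(x)+J_{x^\nu}g(x)^\top\lambda^\nu=0,\quad\lambda^\nu\ge0,\quad g(x)\le0,\quad(\lambda^\nu)^\top g(x)=0 \tag{13}$$

for $\nu=1,\dots,N$. It has the form (1) with the complementary pairs $(-g_i,\lambda_i^\nu)$. The hypothesis of the next result is Condition 8 of [6], used there to analyze a smooth reformulation.

**Theorem 3** *Let $z^*$ solve (13), and suppose that every active constraint has a positive multiplier for at least one player. Then the piecewise error bound at $z^*$ is equivalent to each of the assertions (a)–(d) of Theorem 1.*

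*Proof* We have to derive Condition 3 from Condition 2. By hypothesis, $-g_i$ is a component of $E$ for every active constraint. Enlarge a given admissible $\sigma$ to a maximal admissible $\hat\sigma$ by adding, from each pair of partners that $\sigma$ misses, the index belonging to $-g_i$. The systems (4) for $\sigma$ and $\hat\sigma$ differ only in conditions on functions that already occur in $E$. They therefore have the same solutions and equivalent residuals. □

The constant rank condition [6, Condition 7] also implies linearizability, under the smoothness assumed there and with no hypothesis on the multipliers. Indeed, the proof of [6, Theorem 5] shows that every branch then satisfies the relaxed constant rank constraint qualification. This qualification persists when active inequalities are turned into equations, and it implies the error bound [13]. Hence Condition 3 holds.

The piecewise error bound alone does not suffice, even for strongly convex players and linearly independent affine constraints.

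*Example 4* Let $\varphi$ be as in Example 3, with $p=1$ and $S=\{0\}\cup\{1/k\mid k\ge1\}$. Player 1 controls $(r,x_1)$, player 2 controls $(t,x_2)$, and

$$\theta_1=\tfrac12(r-1)^2+\tfrac12x_1^2-x_1\big(2x_2+\varphi(t)\big),\qquad\theta_2=\tfrac12(t-1)^2+\tfrac12x_2^2-2x_1x_2.$$

The shared constraints are $r+t\le0$ and $x_1+x_2\le0$, with multipliers $\mu^\nu$ and $\lambda^\nu$. The stationarity equations are

$$\mu^1=1-r,\qquad\mu^2=1-t,\qquad x_1-2x_2+\lambda^1=\varphi(t),\qquad x_2-2x_1+\lambda^2=0.$$

Let $z^*$ have $\mu^1=\mu^2=1$ and all other components zero. Then $r=-t$ at all nearby solutions. With $w:=-x_1-x_2$, adding the last two equations gives

$$w+\lambda^1+\lambda^2=\varphi(t). \tag{14}$$

The remaining equations are affine and determine $r,\mu^1,\mu^2,x_1,x_2$ from $(t,w,\lambda^2)$.

On each of the four branches, at least one of $w,\lambda^1,\lambda^2$ is allowed to be positive, and the others are zero. Since $\varphi\ge0$, a violation of (14) can be removed by changing the allowed variables by at most the size of the violation. Thus the piecewise error bound holds at $z^*$.

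The map $z\mapsto(t,w-\lambda^1-\lambda^2)$ sends the KKT set into the union of the graphs of $\pm\varphi$. Near $z^*$, its restriction to the KKT points with $\lambda^2=0$ is a homeomorphism onto a neighborhood of $0$ in that union. As in Example 3, every neighborhood of $z^*$ contains a loop that cannot be contracted in the KKT set.

The same holds for the set of equilibria. The players are convex and the constraints affine, so equilibria are exactly the primal parts of KKT points, and the multipliers are continuous functions of the strategies. □

## 6 Concluding remarks

For optimization problems with twice continuously differentiable data, the piecewise error bound plays the role of the Morse–Bott property. It holds exactly when the KKT set, together with its active sets, can be linearized in the sense of Condition 4. What it adds to the ordinary error bound is combinatorial: no pattern may occur that the quadratic model lacks. The same description applies to variational problems satisfying (M) and to games satisfying the hypothesis of Theorem 3, while Examples 3 and 4 show that it fails in general.

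We have not determined whether the ordinary error bound alone makes the KKT set of an optimization problem locally contractible, or whether monotonicity of a game can replace the hypothesis of Theorem 3.
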